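# Shallow shadows on any architecture: Frobenius-norm guarantees from connectivity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical shadows generated by independent random two-qubit Clifford gates placed in an arbitrary pattern. Bertoni et al. proved that a one-dimensional brickwork circuit of logarithmic depth matches the global Clifford scheme on typical input states. We extend their theorem to every architecture that connects its $n$ qubits logarithmically many times, and then pass from typical to arbitrary inputs. After $\mathcal O(\log(n/\epsilon))$ connections, a single linear estimator predicts every observable $O$ on every state with variance at most $(3+\epsilon)\|O\|_F^2$ and bias at most $\epsilon\|O\|_F$. On any connected graph of bounded degree, a random depth of order $\log^2 n$ removes the bias exactly. For the original brickwork circuit, an explicit filter of bond dimension two replaces the variational inversion of the measurement channel. This makes the estimation of matrix product operators provably efficient.

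## I. Introduction

Predicting expectation values is far cheaper than reconstructing a quantum state. In the classical shadows protocol of Huang, Kueng and Preskill (HKP) [1], each copy of the state is measured after a uniformly random Clifford unitary. The outcome gives an unbiased estimate of any observable $O$, chosen afterwards, with variance at most $3\|O\|_F^2$. Global Cliffords are costly, and *shallow shadows* [2,3] replace them by short circuits of random two-qubit gates.

Bertoni et al. [2] analysed the brickwork circuit on a ring. Their main theorem bounds the squared *locally scrambled* shadow norm at depth $\Theta(\log n)$ by $(2+o(1))\|O\|_F^2$, and shows that local observables remain affordable. This norm averages over input states, and the proof counts paths in a planar lattice. For observables given as matrix product operators (MPOs), their protocol also needs a numerical inversion with no guarantee of efficiency.

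Later work obtained worst-case guarantees for specially designed circuits. Schuster, Haferkamp and Huang [4] used two layers of Cliffords on blocks of logarithmic size. Their argument applies to any relative-error approximate 3-design, but its error terms involve the trace norm of $O$, which can exceed $\|O\|_F$ exponentially. Cho, Oh and Kim [5] proved an unbiased $\mathcal O(\|O\|_F^2)$ variance bound and found an exact MPO inverse for the same two-layer ensemble. They also showed that even an exponentially accurate design need not admit such a variance bound. Cioli et al. [6] studied the use of the global inverse formula with shallow circuits. Unstructured circuits are known to form designs rapidly in the one-dimensional and all-to-all models [7], and at order two on graphs of polynomial growth [8].

Extending the theorem of Ref. [2] meets two obstacles:

1. Every eigenvalue of the measurement channel must be bounded from below, with no planar structure to use.
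2. The third moment must be controlled on observables with exponentially large trace norm.

Here we address both. Following Refs. [9,10], we measure the length of a circuit by the number of times it connects all qubits. Theorem 7 gives the typical-state bound for every architecture. Theorem 9 gives the variance of the global scheme for every architecture, state and observable, with arbitrarily small inverse-polynomial bias. Neither theorem assumes locality, bounded degree or periodicity. Theorem 10 removes the bias on all bounded-degree graphs, including lattices of every dimension and expanders.

Several ingredients have precedents. We use the permutation expansions of Refs. [11,12] and the two-layer estimate of Ref. [4]. Li [7] introduced a Markov chain on partitions to bound moment operators from above. Our chain instead gives an identity, in the spirit of the random-cluster model [13], and so also yields lower bounds. The third-moment estimate uses Hadamard's three-circles argument in several variables, with a conformal change of variable reminiscent of Barvinok's interpolation method [14].

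## II. Notation and overview

Let $n\ge2$ and $D=2^n$. We write $P_S$ for the restriction of a Pauli string $P$ to a set $S$ of qubits, and $\mathcal Z$ for the strings made of $\mathbb I$ and $Z$. An observable $O=\sum_P\beta_PP$ has $\|O\|_F^2=D\sum_P\beta_P^2$. Its trace norm is $\|O\|_1$. Logarithms are natural unless a base is given.

An *architecture* is an ordered list of pairs of qubits. A *round* is a stretch of consecutive pairs that forms a connected graph on all $n$ qubits. An architecture has $m$ rounds if it is a concatenation of $m$ rounds, which may all differ. Ring brickwork of depth $d\geq 2$ has $\lfloor d/2\rfloor$ rounds. We set
$$\delta_m=n(7/8)^m .$$

Section III recalls the protocol and Section IV summarizes our version. Sections V and VI treat the measurement channel and its inversion. Section VII states the main theorems. The proofs are in the appendices.

## III. The shallow shadows protocol

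The unitary $U$ consists of a random single-qubit Clifford on each qubit, followed by a random two-qubit Clifford on each listed pair. All gates are uniform and independent. The Clifford group is a unitary 3-design [15], so averages over at most three copies of a gate equal Haar averages. Extra layers of random single-qubit Cliffords do not change the law of $U$.

Measuring $U\rho U^\dagger$ with outcome $b$ gives the snapshot $\psi=U^\dagger|b\rangle\langle b|U$. Its mean is $\mathcal M(\rho)$, where for any Pauli-invariant Clifford ensemble [2]
$$\mathcal M(P)=t_PP,\qquad t_P=\Pr(UPU^\dagger\in\pm\mathcal Z).$$
For $P\neq\mathbb I$ we put $r_P=(D+1)t_P$, which equals one for global Cliffords.

The estimator $\mathrm{tr}(\psi\,\mathcal M^{-1}(O))$ is unbiased. With $\psi_0=U^\dagger|0\rangle\langle0|U$, Pauli invariance gives its second moment as
$$\|O\|_{s,\rho}^2=D\,\mathbb E_U\big[\mathrm{tr}(\rho\psi_0)\,\mathrm{tr}(\mathcal M^{-1}(O)\psi_0)^2\big].\tag{1}$$
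The squared shadow norm $\|O\|_s^2$ is the maximum over $\rho$. The value at $\rho=\mathbb I/D$ is the squared locally scrambled norm, $\|O\|_{\mathrm{LS}}^2=\sum_P\beta_P^2/t_P$ [2].

## IV. Overview of the method

> **Shallow shadows on an arbitrary architecture**
>
> 1. Choose an accuracy $\epsilon$ and any architecture with $C\log(n/\epsilon)$ rounds.
> 2. Collect snapshots $\psi$.
> 3. Let $\Pi_{\mathcal G}$ delete all Pauli components outside the set $\mathcal G$ of Section VI. Form $\hat\rho=\mathbb I/D+(D+1)\Pi_{\mathcal G}(\psi)$.
> 4. Given observables $O$, output medians of means of $\mathrm{tr}(O\hat\rho)$.

The set $\mathcal G$ depends on neither the state nor the observables.

## V. Representations of the measurement channel

A *coalescence process* is a random sequence of partitions of the qubits that starts from singletons and is updated once per gate. A gate inside a class does nothing. A gate between $i\in B$ and $j\in B'\neq B$ either merges $B$ and $B'$, moves $i$ to $B'$, or moves $j$ to $B$. Empty classes are deleted. We require that each gate between different classes lowers the number of classes with conditional probability at least $1/8$.

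**Lemma 1.** *Let $K$ be the number of classes after $m$ rounds. Then $\Pr(K>1)\le\delta_m$. If $z\ge1$ and $z\delta_m\le1$, then*
$$\mathbb E\big[z^{K-1}\mathbf 1_{K>1}\big]\le 2z\delta_m .$$

The measurement channel of any architecture is an exact mixture of the channels of block Clifford schemes.

**Lemma 2.** *There is a coalescence process, run through the gates in reverse order, whose final partition $\mathcal P$ satisfies, for every Pauli string $P$,*
$$t_P=\mathbb E\prod_{B\in\mathcal P:\,P_B\ne\mathbb I}\frac1{2^{|B|}+1}.$$

Both lemmas are proved in Appendix A. Keeping only the event $K=1$ gives the following bound.

**Corollary 3.** *After $m$ rounds, $r_P\ge1-\delta_m$ for every $P\neq\mathbb I$.*

## VI. Inverting the measurement channel

Strings with large identity regions have $r_P\gg1$, and they are also the source of difficulty in the third moment. To quantify this, split the circuit as $U=U_2U_1$, with both parts made of whole rounds. For $F\subseteq[n]$ define
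$$u_F(P)=2^{|F|}\mathbf 1[P_F=\mathbb I],\qquad h_P(F)=\mathbb E\,u_F(U_1PU_1^\dagger),\qquad H_P=\max_Fh_P(F),$$
ignoring signs of Pauli strings.

Give each string the weight $\mu_\rho(P)=\mathrm{tr}(\rho P)^2/D$. Every state satisfies
$$\sum_P\mu_\rho(P)\,u_F(P)=\|\mathrm{tr}_F\rho\|_F^2\le1.\tag{2}$$
Consequently no state puts much weight on the difficult strings.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $0<\epsilon\le1/2$, and let $U_1$ have at least $C_1\log(n/\epsilon)$ rounds. Then there is a set $\mathcal G$ of non-identity strings such that*

1. *$|r_P-1|\le\epsilon$ and $H_P\le2$ for all $P\in\mathcal G$;*
2. *$\sum_{P\notin\mathcal G\cup\{\mathbb I\}}\mu_\rho(P)\le\epsilon^2$ for every state $\rho$.*

*For nearest-neighbour gates on a ring, let $\xi=\lceil\log_2(n/\epsilon^2)\rceil$. Cut the ring into cells with lengths in $[\xi,2\xi)$, using one cell if $n<\xi$. Then $\mathcal G$ can be taken to be the set of strings that are non-trivial on every cell.*

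The proof is in Appendix B. For the estimator of Section IV, the lemma gives
$$\|\mathbb E\hat\rho-\rho\|_F^2=\sum_{P\in\mathcal G}\mu_\rho(P)(r_P-1)^2+\sum_{P\notin\mathcal G\cup\{\mathbb I\}}\mu_\rho(P)\le2\epsilon^2.\tag{3}$$

On the ring the filter is
$$\mathbf 1[P\in\mathcal G]=\prod_{\text{cells }S}\Big(1-\prod_{i\in S}\mathbf 1[P_i=\mathbb I]\Big),$$
a matrix product state of bond dimension two. A brickwork snapshot of depth $\mathcal O(\log(n/\epsilon))$ has bond dimension $\mathrm{poly}(n/\epsilon)$. If $O$ is an MPO of bond dimension $\chi$, then $\mathrm{tr}(O\hat\rho)$ is therefore computable in time $\mathrm{poly}(n,\chi,1/\epsilon)$. By (3), the bias is $\mathcal O(\epsilon\|O\|_F)$. Ref. [2] obtains this bias only when its variational search succeeds.

## VII. Performance guarantees

For $\sigma\in S_3^n$, we also write $\sigma$ for the operator that permutes the three copies of qubit $i$ by $\sigma_i$. We need to control the third moment through the absolute sum of its coefficients in these operators.

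**Lemma 5.** *There is an absolute constant $C_2$ such that, for $0<\eta\le1/2$ and any architecture with at least $C_2\log(n/\eta)$ rounds,*
$$D^3\,\mathbb E\,\psi_0^{\otimes3}=\frac{D^2}{(D+1)(D+2)}\sum_{\pi\in S_3}\pi^{\otimes n}+\sum_{\sigma\in S_3^n}c_\sigma\sigma,\qquad\sum_\sigma|c_\sigma|\le\eta .$$

The proof is in Appendix C. Applied to $U_2$, it gives a worst-case bound that is diagonal in the Pauli basis.

**Lemma 6.** *If $U_2$ has at least $C_2\log(n/\eta)$ rounds, every traceless $O=\sum_P\beta_PP$ satisfies*
$$\|O\|_s^2\le D\sum_P\beta_P^2\,\frac{3+2\eta H_P}{r_P^2}\qquad\text{and}\qquad\|O\|_s^2\le\frac{3\|O\|_F^2+2\eta\|O\|_1^2}{\min_{P\ne\mathbb I}r_P^2}.$$

We now state the results. The first extends both parts of the theorem of Ref. [2].

**Theorem 7 (typical states and local observables).** *For every architecture with $m$ rounds and $\delta_m<1$, and every traceless $O$,*
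$$\|O\|_{\mathrm{LS}}^2\le\frac{1+2^{-n}}{1-n(7/8)^m}\,\|O\|_F^2.$$
*If $O$ is supported on a set $S$, and exactly $g$ gates join $S$ to its complement, then*
$$\|O\|_s^2\le6^{|S|}\,5^{g}\,2^{-n}\|O\|_F^2 .$$

At logarithmic depth, the factor $6^{|S|}5^g$ is polynomial for sets of constant size in any architecture, and for intervals of logarithmic length on the ring. No architecture achieves the first bound, even up to a constant factor, in sublogarithmic depth.

**Lemma 8.** *If the gates fit into $d$ parallel layers, some $P\ne\mathbb I$ has $\|P\|_{\mathrm{LS}}^2\ge\exp(n10^{-d}/3)\,\|P\|_F^2$.*

Our main theorem replaces typical states by all states.

**Theorem 9 (all states, every architecture).** *There is an absolute constant $C$ with the following property. For $0<\epsilon\le1/2$ and every architecture with at least $C\log(n/\epsilon)$ rounds, there is a set $\mathcal G$ of non-identity Pauli strings such that:*

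1. *For every state $\rho$ and every observable $O$, the estimator $\hat\rho=\mathbb I/D+(D+1)\Pi_{\mathcal G}(\psi)$ satisfies*
$$|\mathbb E\,\mathrm{tr}(O\hat\rho)-\mathrm{tr}(O\rho)|\le\epsilon\|O\|_F,\qquad\mathrm{Var}\,\mathrm{tr}(O\hat\rho)\le(3+\epsilon)\|O\|_F^2.$$
2. *Every observable in the span of $\mathcal G$ has $\|O\|_s^2\le(3+\epsilon)\|O\|_F^2$.*
3. *Every traceless observable has $\|O\|_s^2\le(3+\epsilon)\|O\|_F^2+\epsilon\|O\|_1^2$.*

*On the ring, $\Pi_{\mathcal G}$ can be chosen with bond dimension two.*

By the median-of-means bound [1], $\mathcal O(\epsilon^{-2}\log(M/\delta))$ copies estimate any $M$ observables, each to within $2\epsilon\|O\|_F$, with failure probability $\delta$. Part 3 shows that fidelities, and all observables of polynomial rank, need no filter.

In Theorem 9 the circuit grows as the target accuracy improves. Our last theorem removes this dependence.

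**Theorem 10 (no bias).** *Fix a connected graph on the qubits with maximum degree $\ell$. Let each round apply one gate to every edge, in any prescribed order. For $0<\epsilon\le1/2$ there is an interval of integers, all of size*
$$\mathcal O\big(\ell\,\epsilon^{-1}\log(n/\epsilon)\log n\big),$$
*with the following property. If the number of rounds is drawn uniformly from this interval, there is an estimator $\hat\rho$, depending only on that number and the snapshot, such that*
$$\mathbb E\hat\rho=\rho,\qquad\mathrm{Var}\,\mathrm{tr}(O\hat\rho)\le(3+\epsilon)\|O\|_F^2$$
*for every state $\rho$ and every observable $O$.*

Here $\epsilon$ affects only the constant in the variance. For bounded $\ell$, circuits of depth $\mathcal O(\log^2n)$ therefore match the global scheme at every accuracy, however small.

Lemmas 6 and 8 and Theorems 7 and 9 are proved in Appendix D. Theorem 10 is proved in Appendix E.

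## VIII. Discussion

Repeated connectivity is enough for shallow shadows to match global Clifford shadows, so the gates can follow the native coupling graph of a device. The second moment is governed by a coalescing partition. The worst case then reduces to controlling Pauli strings with persistent identity regions, and these carry little weight in any state.

Some limitations remain. We do not prove an $\mathcal O(\|O\|_F^2)$ bound for the unfiltered estimator on all observables at one fixed logarithmic depth. Theorem 9 pays a small bias, and Theorem 10 pays an extra logarithm. The constant in Theorem 7 is explicit, but the constant $C_2$ produced by our proof is very large. Finally, we prove efficient post-processing only on the ring. Elsewhere the guarantees concern sample complexity.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose a round starts with $K$ classes. We claim that at least $K-1$ of its gates act between different classes.

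Label the initial classes and carry the labels through the moves, letting a merged class keep either label. Join two labels by an edge whenever a gate acts between their classes. All labels ever carried by one qubit lie in one component of this graph, and so do the labels of the two qubits of any gate. Since the round is connected, the graph on $K$ labels is connected. This proves the claim.

The number of classes never increases. Each of the first $K-1$ such gates lowers it with conditional probability at least $1/8$. The number $K'$ at the end of the round therefore satisfies
$$\mathbb E[z^{K'-1}\mid\text{past}]\le\big(1+\tfrac78(z-1)\big)^{K-1}\qquad(z\ge1).$$
Iterating over $m$ rounds gives
$$\mathbb E z^{K-1}\le\big(1+(7/8)^m(z-1)\big)^{n-1}\le e^{(z-1)\delta_m}.$$
Differentiating at $z=1$ gives $\Pr(K>1)\le\mathbb E(K-1)\le\delta_m$. Finally, for $z\delta_m\le1$,
$$\mathbb E[z^{K-1}\mathbf 1_{K>1}]\le e^{(z-1)\delta_m}-1+\delta_m\le2z\delta_m.\qquad\square$$

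*Proof of Lemma 2.* Let $\mathbb S_B$ swap the two copies of the qubits in $B$, and put $z_B=1+2^{-|B|}$. The second moment of a Haar random state on $B$ is
$$\Omega_B=\frac{1+\mathbb S_B}{4^{|B|}z_B},$$
and this formula gives $\Omega_\emptyset=1$. We obtain $\mathbb E\psi_0^{\otimes2}$ from $\bigotimes_i\Omega_{\{i\}}$ by averaging over the gates in reverse order.

A gate on $(i,j)$ fixes $1$ and $\mathbb S_i\mathbb S_j$, and acts as [11]
$$\mathbb S_i,\ \mathbb S_j\ \longmapsto\ \tfrac25(1+\mathbb S_i\mathbb S_j).\tag{4}$$
It therefore fixes $\Omega_B$ if $i,j\in B$. If $i\in B$ and $j\in B'\ne B$, expanding the product shows that
$$(1+\mathbb S_B)(1+\mathbb S_{B'})\mapsto\tfrac15(1+\mathbb S_{B\cup B'})+\tfrac25(1+\mathbb S_{B-i})(1+\mathbb S_{B'+i})+\tfrac25(1+\mathbb S_{B+j})(1+\mathbb S_{B'-j}).$$
Thus $\Omega_B\otimes\Omega_{B'}$ becomes a mixture over the three allowed moves, with weights
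$$\frac{z_{B\cup B'}}{5z_Bz_{B'}},\qquad\frac{2z_{B-i}z_{B'+i}}{5z_Bz_{B'}},\qquad\frac{2z_{B+j}z_{B'-j}}{5z_Bz_{B'}}.$$
These sum to one because the trace is preserved.

If both classes have at least two qubits, the first weight is at least $16/125>1/8$. If $B=\{i\}$, the second move deletes a class and has weight at least $16/45$. The case $B'=\{j\}$ is symmetric. We have a coalescence process with
$$\mathbb E\psi_0^{\otimes2}=\mathbb E\bigotimes_{B\in\mathcal P}\Omega_B .$$
To finish, use $t_P=\mathbb E\,\mathrm{tr}(P\psi_0)^2$, together with $\mathrm{tr}(\Omega_BP_B^{\otimes2})=(2^{|B|}+1)^{-1}$ for $P_B\ne\mathbb I$. $\square$

## Appendix B: Proof of Lemma 4

For a partition $\mathcal P$ with $K$ classes and a string $P\ne\mathbb I$, define
$$b_{\mathcal P}(P)=\mathbf 1_{K>1}\max\{u_F(P):F\text{ is a union of classes}\}.$$
In Lemma 2, take $F$ to be the union of the classes on which $P$ is trivial. Since $D+1\le2D$, we get
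$$r_P\le1+2\,\mathbb E\,b_{\mathcal P}(P).\tag{5}$$

We next bound $H_P$. Since $u_F(Q)=D^{-1}\mathrm{tr}(\mathbb S_{F^c}Q^{\otimes2})$, averaging over a gate on $(i,j)$ fixes $u_F$ when $F$ contains both qubits or neither. Otherwise we call the gate a *conflict*, and (4) gives
$$u_F\longmapsto\tfrac25\big(u_{F\cup\{i,j\}}+u_{F\setminus\{i,j\}}\big).\tag{6}$$

Both cases are reproduced by one random rule:

- with probability $2/5$, copy the membership of $i$ to $j$;
- with probability $2/5$, copy the membership of $j$ to $i$;
- with probability $1/5$, keep $F$ if the memberships agree, and discard the term otherwise.

Run this rule backwards through $U_1$. Use the same choices to drive a coalescence process $\mathcal P'$, in which copying moves a qubit and the third choice merges classes. By induction, a surviving $F$ is always a union of classes. If one class remains, $F$ is empty or full, and $u_F(P)\le1$. The process $\mathcal P'$ does not depend on the initial $F$, so
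$$H_P\le1+\mathbb E\,b_{\mathcal P'}(P).\tag{7}$$

Let $m_1$ be the number of rounds of $U_1$, and put $\delta=\delta_{m_1}$. Both processes run for at least $m_1$ rounds. Set $b(P)=\mathbb Eb_{\mathcal P}(P)+\mathbb Eb_{\mathcal P'}(P)$. By (2), $\sum_P\mu_\rho(P)b_{\mathcal P}(P)\le2^K\mathbf 1_{K>1}$. Lemma 1 with $z=2$ then gives
$$\sum_{P\ne\mathbb I}\mu_\rho(P)\,b(P)\le16\delta .$$
Choose $C_1$ so that $\delta\le\epsilon^3/32$, and let $\mathcal G=\{P\neq\mathbb I:b(P)\le\epsilon/2\}$. Part 1 follows from (5), (7) and Corollary 3. Part 2 is Markov's inequality.

On the ring, all three moves preserve the property that classes are arcs. Suppose $P$ is non-trivial on every cell. An arc on which $P$ is trivial has fewer than $4\xi$ qubits, and at most $K-1$ classes are of this kind. Hence $b_{\mathcal P}(P)\le16^{\xi(K-1)}\mathbf 1_{K>1}$, and likewise for $\mathcal P'$. For large enough $C_1$, Lemma 1 gives
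$$b(P)\le4\cdot16^\xi\delta\le\epsilon/2,$$
which proves part 1 for these strings.

By (2), the strings trivial on a given cell of length at least $\xi$ have weight at most $2^{-\xi}$. Summing over cells gives at most $n2^{-\xi}\le\epsilon^2$. With a single cell, no non-identity string is excluded. $\square$

## Appendix C: Proof of Lemma 5

Let $V$ be the span of the configurations $\sigma\in S_3^n$, with inner product $\langle X,Y\rangle=D^{-3}\mathrm{tr}(X^\dagger Y)$. Then
$$\langle\sigma,\tau\rangle=\prod_i2^{-|\sigma_i^{-1}\tau_i|},$$
where $|\pi|$ is the least number of transpositions with product $\pi$. Define two norms on $V$:
$$\|X\|_+=\min\Big\{\sum_\sigma|c_\sigma|:X=\sum_\sigma c_\sigma\sigma\Big\},\qquad\|X\|_-=\max_\sigma|\langle\sigma,X\rangle|.$$
For any linear map, $\|T\|_{-\to-}\le\|T^\dagger\|_{+\to+}$.

The Haar twirl $E_S$ on a set $S$ acts on those qubits as the orthogonal projection onto the span of the six operators $\pi^{\otimes S}$. A round acts as a product $R$ of two-qubit twirls, and $R^\dagger$ is the reversed product.

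The main step is to show that $\mathcal O(\log n)$ rounds have polynomially bounded $-\to+$ norm. We do this by inserting auxiliary twirls of complex strength and continuing analytically to the point where they disappear.

### 1. Twirls are contractions

Let $\tau$ be a transposition and $c$ a 3-cycle, and write $[\pi]=\pi\otimes\pi$. The two-qubit twirl acts as (compare Ref. [12])
$$\mathrm{id}\otimes\tau\mapsto\tfrac25([\mathrm{id}]+[\tau]),\qquad\mathrm{id}\otimes c\mapsto\tfrac1{10}([\mathrm{id}]+[c]-[c^{-1}])+\tfrac15\sum_{\tau'}[\tau'],$$
where the sum runs over the three transpositions.

To verify this, take inner products with each $[\pi]$. In the first formula, both sides give $1/2$ for $\pi\in\{\mathrm{id},\tau\}$ and $1/8$ otherwise. In the second, both give $1/16$ for $\pi=c^{-1}$ and $1/4$ otherwise. Left multiplication by $[\pi]$ covers all other unequal inputs. Equal inputs are fixed.

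Expanding gate by gate writes the image of a configuration as a weighted sum over *histories*. Again call a gate with unequal inputs a conflict. The absolute coefficients above sum to $4/5$ and $9/10$, so
$$\sum_{\text{histories}}|\text{weight}|\,(10/9)^{\#\text{conflicts}}\le1.\tag{8}$$
Constant configurations are fixed. A history that starts a round in a non-constant configuration has a conflict in that round.

It follows that if $\sigma$ is non-constant on $S$, then
$$E_S\sigma=\sum_\pi a_\pi\,\sigma^{S\to\pi},\qquad\sum_\pi|a_\pi|\le\tfrac9{10},\tag{9}$$
where $\sigma^{S\to\pi}$ has its entries on $S$ replaced by $\pi$. Indeed, apply $j$ rounds connecting $S$ to $\sigma$. By (8), the terms constant on $S$ have total absolute weight at most $9/10$, and the others at most $(9/10)^j$. The map $E_S$ absorbs these rounds and fixes the former terms. Let $j\to\infty$.

### 2. Every round admits a linear order

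Fix a round $R$. Form a graph whose vertices are its gates, together with one leaf for each qubit at its output end. The edges are the wire segments between consecutive vertices. This graph is connected. Order the qubits as their leaves first appear in a depth-first tour of a spanning tree.

A history of $R$ or of $R^\dagger$ colours each gate by its output permutation. It colours the leaves by the final configuration for $R$, and by the initial configuration for $R^\dagger$. An edge with differently coloured ends must enter a conflict. A history with $k$ conflicts therefore has at most $2k$ such edges. The tour uses each edge at most twice, so the leaf colour changes at most $4k$ times along our order.

Assume $n\ge16$ until step 5. Put $\xi=\lceil\log_2n\rceil$, and cut the order into cells with lengths in $[\xi,2\xi)$. A *patch* is a union of two consecutive cells. Let $N(\sigma)$ count the patches on which $\sigma$ is non-constant. Each colour change lies in at most two patches, so the leaf configuration has $N\le8k$.

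Let $\|X\|_{(\gamma)}$ be the minimum of $\sum_\sigma|c_\sigma|\gamma^{N(\sigma)}$ over expansions of $X$, and set $\lambda=(10/9)^{1/8}$. By (8),
$$\|RX\|_{(\lambda)}\le\|X\|_+,\qquad\|R^\dagger X\|_+\le\|X\|_{(1/\lambda)}.\tag{10}$$

### 3. Auxiliary twirls of complex strength

The odd patches are disjoint, as are the even ones. For $s\in\mathbb C$, define
$$L_1(s)=\prod_{S\text{ odd}}\big(s+(1-s)E_S\big),\qquad L_2(s)=\prod_{S\text{ even}}\big(s+(1-s)E_S\big),$$
and put $T(s)=L_2(s)L_1(s)R$. Note that $T(1)=R$.

Let $w=|s|+|1-s|\ge1$. For $\gamma\in[1/\lambda,\lambda]$ and $j=1,2$, we claim that
$$\|L_j(s)X\|_{(\gamma)}\le\|X\|_{(w\gamma)}.\tag{11}$$
It suffices to take $X=\sigma$. Patches on which $\sigma$ is constant contribute the factor one. Each of the at most $N(\sigma)$ other patches is either kept or twirled. Twirling changes $N$ by at most three, since a patch overlaps at most two others. By (9), each such patch contributes at most
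$$|s|+\tfrac9{10}\lambda^3|1-s|\le w.$$
This proves (11).

Let $\mathcal E=\{s:|s|+|1-s|<\sqrt\lambda\}$, an open ellipse containing $0$ and $1$. For $s\in\mathcal E$, equations (10) and (11) give
$$\|T(s)X\|_+\le\|RX\|_{(w^2)}\le\|X\|_+$$
and
$$\|T(s)^\dagger X\|_+\le\|L_1(\bar s)L_2(\bar s)X\|_{(1/\lambda)}\le\|X\|_{(w^2/\lambda)}\le\|X\|_+ .$$
Hence
$$\|T(s)\|_{+\to+}\le1,\qquad\|T(s)\|_{-\to-}\le1\qquad(s\in\mathcal E).\tag{12}$$

### 4. A bound near zero

This step adapts the two-layer calculation of Ref. [4]. With $p\le n$ patches,
$$L_2(s)L_1(s)=\sum_Ys^{|Y|}(1-s)^{p-|Y|}\Lambda_Y,$$
where $\Lambda_Y$ is the two-layer product of twirls with the patches in $Y$ omitted.

On a patch, $E_S=\sum_{\pi,\tau}W_S(\pi,\tau)|\pi\rangle\langle\tau|$, where $W_S$ is the inverse of the $6\times6$ Gram matrix. That matrix has unit diagonal and off-diagonal entries at most $1/n$. By the Neumann series, the absolute row and column sums of $W_S$ are at most $(1-5/n)^{-1}$.

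On a single qubit, the identity map on the span of permutations has an expansion of the same form with a fixed matrix $W$. Use it on every qubit left uncovered in either layer. There are $\mathcal O(\xi(|Y|+1))$ such factors.

This writes $\Lambda_Y=\sum_{\sigma,\tau}c(\sigma,\tau)|\sigma\rangle\langle\tau|$, and $\|\Lambda_Y\|_{-\to+}\le\sum|c(\sigma,\tau)|$. We estimate this sum as follows.

- Bound by one every overlap between the layers that involves a single-qubit factor. Each such factor then contributes an absolute constant.
- The retained patches form at most $|Y|+1$ chains. Consecutive patches in a chain share a cell, whose overlap matrix has row sums at most $1+5/n$. A chain of $q$ patches therefore contributes at most $6\big(\frac{1+5/n}{1-5/n}\big)^q$.

Since $p\le n$, we obtain $\|\Lambda_Y\|_{-\to+}\le n^{a(|Y|+1)}$ for an absolute constant $a$. Sum over $Y$ and use $\|R\|_{-\to-}\le1$. For $|s|\le n^{-a-1}$ this gives
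$$\|T(s)\|_{-\to+}\le n^a\big(|1-s|+|s|n^a\big)^p\le e^2n^a.\tag{13}$$

### 5. Analytic continuation

Let $\phi$ map the unit disc conformally onto $\mathcal E$, with $\phi(0)=0$. Then $\zeta_*=\phi^{-1}(1)$ is an absolute constant with $0<|\zeta_*|<1$. Schwarz's lemma gives $|\phi(\zeta)|\le2|\zeta|$. Put
$$\varrho=\tfrac12n^{-a-1},\qquad q=\left\lceil\frac{2\log(1/\varrho)}{\log(1/|\zeta_*|)}\right\rceil=\mathcal O(\log n).$$

Given rounds $R_1,\dots,R_q$, build each $T_j$ using the order of its own round. Consider the holomorphic function on the unit polydisc
$$\Phi(\zeta_1,\dots,\zeta_q)=T_q(\phi(\zeta_q))\cdots T_1(\phi(\zeta_1))=\sum_{k\in\mathbb Z_{\ge0}^q}\Phi_k\,\zeta^k .$$
Suppose $|\zeta_j|\le\varrho$ for some $j$. Apply (13) to the $j$-th factor and (12) to the factors on either side. This gives $\|\Phi\|_{-\to+}\le e^2n^a$, whatever the other variables are.

Cauchy's estimate, with $|\zeta_j|=\varrho$ and the other radii tending to one, now gives $\|\Phi_k\|_{-\to+}\le e^2n^a\varrho^{-k_j}$ for every $j$. Choose $j$ with $k_j\le|k|/q$, where $|k|=\sum_jk_j$. By the definition of $q$,
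$$\|\Phi_k\|_{-\to+}\le e^2n^a|\zeta_*|^{-|k|/2}.$$
Evaluating the series at $(\zeta_*,\dots,\zeta_*)$ yields
$$\|R_q\cdots R_1\|_{-\to+}\le e^2n^a\big(1-|\zeta_*|^{1/2}\big)^{-q}=n^{\mathcal O(1)}.\tag{14}$$
For $n<16$, such a bound holds with $q=0$ by equivalence of norms.

### 6. Conclusion

Let $v_0\in V$ be $D^3$ times the third moment of a product of Haar random single-qubit states. Each $\langle\sigma,v_0\rangle$ is the expectation of a unitary in a state, so $\|v_0\|_-\le1$. Reading the architecture backwards, we have
$$v:=D^3\,\mathbb E\psi_0^{\otimes3}=R_m\cdots R_1v_0 .$$

Apply (14) to the first $q$ rounds and (8) to the others. This gives $v=X+Y$, where $X$ is a combination of constant configurations and $\|Y\|_+\le n^{\mathcal O(1)}(9/10)^{m-q}$. By (9),
$$\|v-E_{[n]}v\|_+=\|Y-E_{[n]}Y\|_+\le2\|Y\|_+\le\eta$$
once $m\ge C_2\log(n/\eta)$. Since $\psi_0$ is pure, $E_{[n]}v$ is $D^3$ times the third moment of a Haar random state. This is the first term in the lemma. $\square$

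## Appendix D: Proofs of performance guarantees

*Proof of Lemma 6.* Put $A=\mathcal M^{-1}(O)/D=\sum_Pa_PP$, so that $a_P=(1+1/D)\beta_P/r_P$. Let $A'=U_1AU_1^\dagger$ and $\rho'=U_1\rho U_1^\dagger$. By (1),
$$\|O\|_{s,\rho}^2=\mathbb E_{U_1}\mathrm{tr}\big(v\,(A'\otimes A'\otimes\rho')\big),$$
where $v$ is the operator of Lemma 5 for $U_2$. Since $A'$ is traceless, the first term of $v$ contributes
$$\frac{D^2\big(\mathrm{tr}A'^2+2\,\mathrm{tr}\rho'A'^2\big)}{(D+1)(D+2)}\le\frac{3D^2\|A\|_F^2}{(D+1)^2}=3D\sum_P\frac{\beta_P^2}{r_P^2}.$$

For a configuration $\sigma$, let $F_j$ be the set of qubits at which $\sigma$ fixes copy $j$. After these partial traces are taken, $\mathrm{tr}(\sigma(A'\otimes A'\otimes\rho'))$ is a contraction of three tensors in which every index joins two different tensors. Contracting two of them is a matrix product, and contracting the result with the third is an inner product. Therefore
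$$|\mathrm{tr}(\sigma(A'\otimes A'\otimes\rho'))|\le\|\mathrm{tr}_{F_1}A'\|_F\,\|\mathrm{tr}_{F_2}A'\|_F\,\|\mathrm{tr}_{F_3}\rho'\|_F .$$
The last factor is at most one. By Cauchy–Schwarz, the remaining terms of $v$ contribute at most $\eta\max_F\mathbb E\|\mathrm{tr}_FA'\|_F^2$.

A Clifford permutes Pauli strings up to signs, so
$$\mathbb E\|\mathrm{tr}_FA'\|_F^2=D\sum_Pa_P^2\,h_P(F)\le2D\sum_P\frac{\beta_P^2H_P}{r_P^2},$$
where we used $(1+1/D)^2\le2$. This proves the first bound.

For the second, apply Lemma 5 to the whole circuit, so that $A'=A$. A partial trace keeps a subset of the Pauli terms, and they remain orthogonal. Hence
$$\|\mathrm{tr}_FA\|_F^2\le\frac{2\|\mathrm{tr}_FO\|_F^2}{\min_{P\neq\mathbb I} r_P^2}\le\frac{2\|O\|_1^2}{\min_{P\neq\mathbb I} r_P^2}.\qquad\square$$

*Proof of Theorem 7.* The first bound follows by inserting Corollary 3 into $\sum_P\beta_P^2/t_P$.

Now let $P$ be supported on $S$. At each gate joining $S$ to its complement, the evolving string stays inside $S$ with probability at least $3/15$. At the end, each non-identity factor is independently $Z$ with probability $1/3$. So $t_P\ge5^{-g}3^{-|S|}$, and $\|O\|_{\mathrm{LS}}^2\le5^g3^{|S|}2^{-n}\|O\|_F^2$.

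Let $X_U$ retain those Pauli terms of $\mathcal M^{-1}(O)$ that $U$ maps into $\pm\mathcal Z$. Then $\|O\|_{s,\rho}^2=\mathrm{tr}(\rho\,\mathbb EX_U^2)$. The operator $\mathbb EX_U^2$ is positive and supported on $S$. Its norm is therefore at most $2^{|S|}$ times its normalized trace, which is $\|O\|_{\mathrm{LS}}^2$. $\square$

*Proof of Lemma 8.* Let $Q=U^\dagger Z'U$, with $Z'$ uniform in $\mathcal Z$. Up to sign, $Q$ equals $P$ with probability $t_P/D$, and it commutes with $P$ with probability $(1+t_P)/2$. Applying the latter fact to $X_i$, $Y_i$ and $Z_i$ gives
$$\Pr(Q_i\ne\mathbb I)=\tfrac34(1-t_{Z_i}).$$
A weight-one string keeps weight one under a gate with probability $2/5$, so $t_{Z_i}\ge\frac13(2/5)^d$.

The event $Q_i\neq\mathbb I$ depends only on the gates and the factors of $Z'$ in the forward light cone of $i$. Each cone meets at most $4^d$ cones, so we can choose $k\ge n4^{-d}$ qubits with disjoint cones. The string $Q$ is non-trivial on all of them with probability at most $(3/4)^k\exp(-n10^{-d}/3)$. There are $(3/4)^kD^2$ such strings, so one of them has $t_P\le D^{-1}\exp(-n10^{-d}/3)$. $\square$

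*Proof of Theorem 9.* Give half of the rounds to $U_1$ and the rest to $U_2$. Put $\epsilon'=\epsilon/100$. For large $C$, Lemma 4 applies with parameter $\epsilon'$, Lemma 6 applies with $\eta=\epsilon'$, and Corollary 3 gives $r_P\ge1-\epsilon'$. Parts 2 and 3 follow from the two bounds of Lemma 6.

The bias bound in part 1 follows from (3) and Cauchy–Schwarz. For the variance, let $O'=\sum_{P\in\mathcal G}r_P\beta_PP$. Then
$$\mathrm{tr}(O\hat\rho)=\mathrm{tr}(O)/D+\mathrm{tr}(\psi\,\mathcal M^{-1}(O')).$$
Since $H_P\le2$ on $\mathcal G$, Lemma 6 bounds the variance by $\|O'\|_s^2\le(3+4\epsilon')\|O\|_F^2$. $\square$

## Appendix E: Proof of Theorem 10

We show that each Pauli string is difficult at only a few depths. It can then be estimated from the shots taken at the other depths.

Put $\eta=\epsilon/100$. Choose $m_0=\mathcal O(\log(n/\epsilon))$ so that $m_0\ge C_2\log(n/\eta)$ and $\delta_{m_0}\le\eta$. For $j\ge0$, consider the circuit with $j+m_0$ rounds, and let $U_1$ consist of its first $j$ rounds.

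Fix $P\ne\mathbb I$, and write $h_j,H_j,r_j$ for $h_P,H_P,r_P$ in this circuit. Set $g_j=\log H_j$. Since $h_j(\emptyset)=1$ and $h_j\le D$, we have $0\le g_j\le n$.

Applying (6) to the gates of round $j$ writes $h_j(F)$ as a positive combination of values of $h_{j-1}$. If every history from $F$ has at least $k$ conflicts, the total weight is at most $(4/5)^k$. In particular,
$$\kappa_j:=g_{j-1}-g_j\ge0 .$$

**Slow decay forces a small boundary.** Suppose $g_j>0$, and let $F$ maximize $h_j$. Then $F$ is neither empty nor full, because $h_j([n])=0$. Let $k\ge1$ be the least number of conflicts in a history from $F$ through round $j$. By the preceding paragraph,
$$\kappa_j\ge k\log(5/4).\tag{15}$$

Let $\partial$ be the number of edges leaving $F$. In any history, each such edge touches a qubit involved in a conflict. Otherwise neither endpoint would ever change, and the gate on that edge would itself be a conflict. Hence
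$$\partial\le2\ell k\le9\ell\kappa_j .$$

**A small boundary forces a large eigenvalue.** The string $U_1PU_1^\dagger$ is trivial on $F$ with probability $2^{-|F|}H_j$. Insert a layer of random single-qubit Cliffords after $U_1$. Independently, all gates of $U_2$ on edges leaving $F$ equal the identity up to phase with probability $11520^{-m_0\partial}$.

On this event, the circuit on $F^c$ splits into at most $\partial$ connected components, each with $m_0$ rounds. By Corollary 3, a component $B$ maps any given string into $\pm\mathcal Z$ with probability at least
$$\frac{1-\eta}{2^{|B|}+1}\ge\tfrac13\,2^{-|B|}.$$
For a single qubit this holds because of the inserted layer. Multiplying these probabilities gives
$$r_j\ge H_j\,(3\cdot11520^{m_0})^{-\partial}\ge H_j\,e^{-99\ell m_0\kappa_j}.\tag{16}$$

**Few depths are exceptional.** Put $\Gamma=200\ell m_0$. Call $j\ge1$ *exceptional for $P$* if $0<g_j<\Gamma\kappa_j$. If $j$ is not exceptional, then either $H_j=1$, or (16) gives $r_j^2\ge H_j$. In both cases $r_j\ge1-\eta$, so
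$$\frac{3+2\eta H_j}{r_j^2}\le\frac{3+2\eta}{(1-\eta)^2}.\tag{17}$$

An exceptional $j$ satisfies $g_{j-1}>(1+1/\Gamma)g_j$. The sequence $g_j$ is non-increasing and at most $n$, so at most $2\Gamma\log n$ exceptional indices have $g_j\ge1$. By (15), at most five indices have $0<g_j<1$.

**The estimator.** Draw $j$ uniformly from $\{1,\dots,J\}$, where $J=\lceil(2\Gamma\log n+5)/\eta\rceil$, and run $j+m_0$ rounds. Let $\mathcal G_j$ be the set of non-identity strings for which $j$ is not exceptional. Every $P\neq\mathbb I$ has
$$p_P:=\Pr_j(P\in\mathcal G_j)\ge1-\eta .$$
With $t_P^{(j)}$ the eigenvalues for this circuit, define
$$\hat\rho=\frac{\mathbb I}D+\frac1D\sum_{P\in\mathcal G_j}\frac{\mathrm{tr}(P\psi)}{p_P\,t_P^{(j)}}\,P .$$
Since $\mathbb E[\mathrm{tr}(P\psi)\mid j]=t^{(j)}_P\mathrm{tr}(P\rho)$, we have $\mathbb E\hat\rho=\rho$.

Given $j$, the quantity $\mathrm{tr}(O\hat\rho)-\mathrm{tr}(O)/D$ is the standard shadow estimator of $\sum_{P\in\mathcal G_j}\beta_PP/p_P$. Apply Lemma 6 and (17), and average over $j$:
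$$\mathrm{Var}\,\mathrm{tr}(O\hat\rho)\le\frac{3+2\eta}{(1-\eta)^2}\,D\sum_{P\ne\mathbb I}\frac{\beta_P^2}{p_P}\le\frac{3+2\eta}{(1-\eta)^3}\|O\|_F^2\le(3+\epsilon)\|O\|_F^2 .$$
Finally, $J+m_0=\mathcal O(\ell\epsilon^{-1}\log(n/\epsilon)\log n)$. $\square$
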